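# A short convergence proof for recursive GARCH estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the convergence theorem of Gerencsér, Orlovits and Torma for the stochastic gradient estimator of GARCH parameters with resetting. As in their work, the truncation domain is a compact set of positive parameters with a stable volatility filter, and the associated ODE satisfies a stability condition. In place of their spectral condition we assume only that the squared observations have a finite moment of some order $q>2$. The estimator then converges almost surely and in $L_q$. The $L_q$ rate is $n^{-(\alpha\wedge1/2)}$ if $\alpha\ne1/2$, where $-\alpha$ is the Lyapunov exponent of the ODE. At $\alpha=1/2$ we show that this rate, which the original statement includes, is false, and we prove the bound $n^{-1/2}\log n$. The proof uses the positivity of the filter and Burkholder's inequality, and needs no Markov chain theory.**

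## I. Introduction

Financial returns alternate between calm and turbulent periods. The ARCH model of Engle [9] and the GARCH model of Bollerslev [4] reproduce this by feeding past observations back into the conditional variance. A GARCH$(r,s)$ process satisfies

$$y_n=\sigma_n\varepsilon_n,\qquad \sigma_n^2=\alpha_0^*+\sum_{i=1}^r\alpha_i^*y_{n-i}^2+\sum_{j=1}^s\beta_j^*\sigma_{n-j}^2, \tag{1}$$

where the $\varepsilon_n$ are i.i.d. with mean $0$ and variance $1$. The task is to estimate $\theta^*=(\alpha_0^*,\dots,\alpha_r^*,\beta_1^*,\dots,\beta_s^*)^T$.

Off-line quasi-likelihood estimation is well understood, see [3], [11]. Recursive methods, which update the estimate after each observation, appear in [1], [7], [8], [22]. The natural one follows the gradient of the quasi-likelihood with step size $1/n$, and is reset when it leaves a compact set or makes a large jump. Gerencsér, Orlovits and Torma [16, Theorem 8.2] state that it converges almost surely and in $L_q$, with a rate, under a stability condition on the associated ODE and a spectral condition of even order $q\ge6$.

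The proof outlined in [16] embeds the data, the filter and its derivatives in a Markov chain. It then applies the theory of Benveniste, Métivier and Priouret [2], which rests on geometric ergodicity and the Poisson equation. It also needs an extension of that theory to resetting [13] and a theorem on Kronecker powers of block-triangular random matrices [14]. The later article [15] works in the same framework. The general moment bounds of [5], [12] assume exponential integrability, which is not available here.

This paper proves the theorem without any of these results. There are two main observations.

1. Over a finite window, the filter output is a polynomial in the parameters with non-negative coefficients. A small relative change of the parameters therefore gives a small relative change of the output. This controls the moments of the update, and it compares the on-line filter with a frozen one.
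2. A reset can occur only after the accumulated noise has become large. One pathwise bound therefore controls both the tracking error and the time of the last reset.

The proof works for every jump threshold and every real $q>2$ with $\mathrm E|y_n|^{2q}<\infty$. The result is Theorem 6.1. The rate claimed in [16] needs one correction: it fails when the Lyapunov exponent is exactly $-1/2$ (Section VII).

Several ingredients are standard. The ODE method is due to Ljung [17], and its use with resetting to obtain moment rates is due to Gerencsér [12]. Propagating errors along the flow is a discrete form of Alekseev's formula, compare [21]. Bounds on ratios of volatilities are central in [3], [11]. We also use a coupling as in Wu [23], the martingale decomposition of McLeish [19], and conditioning on a delayed iterate as in Srikant and Ying [20].

## II. GARCH processes and their moments

Let $r\ge1$ and $s\ge0$. Assume that the coordinates of $\theta^*$ are positive and that

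$$a^*:=\sum_{i=1}^r\alpha_i^*+\sum_{j=1}^s\beta_j^*<1 .$$

Let $(y_n)$ be the causal stationary solution of (1), which has finite variance [4]. Write

$$Y_n=y_n^2,\qquad \eta_n=\varepsilon_n^2,\qquad \mathcal F_n=\sigma(\varepsilon_k:k\le n).$$

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$ norm. Inequalities between vectors are coordinatewise. Constants $C$ are deterministic, do not depend on time indices, and may change from line to line.

*Condition 2.1:* $Y_0\in L_q$ for a given real $q>2$.

Since $Y_0\ge\alpha_0^*\eta_0$, this also gives $\eta_0\in L_q$.

The vector $X_n^*=(Y_n,\dots,Y_{n-r+1},\sigma_n^2,\dots,\sigma_{n-s+1}^2)^T$ satisfies $X_n^*=A_n^*X_{n-1}^*+u_n^*$. The entries of $A_n^*$ and $u_n^*$ are non-negative affine functions of $\eta_n$, read off from (1). The assumption in [16] is that, for an even $q\ge6$,

$$\mathrm E\big[(A_0^*)^{\otimes q}\big]\ \text{ is finite and has spectral radius less than }1. \tag{2}$$

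The following fact is well known, compare [10].

*Lemma 2.1:* Assumption (2) implies Condition 2.1 with the same $q$.

*Proof:* One entry of $A_0^*$ is $\alpha_1^*\eta_0$, so $\eta_0\in L_q$. Let $\Pi_k=A_0^*\cdots A_{1-k}^*$. The $q$-th powers of the entries of $\Pi_k$ are entries of $\Pi_k^{\otimes q}$, whose mean is $(\mathrm E[(A_0^*)^{\otimes q}])^k$. Hence $\|\Pi_k\|_q$ decays geometrically. As $\Pi_k$ and $u_{-k}^*$ are independent, the series $X_0^*=\sum_{k\ge0}\Pi_ku_{-k}^*$ converges in $L_q$. ∎

## III. The on-line algorithm with resetting

The parameters range over the open convex set

$$D=\Big\{\theta=(\alpha_0,\dots,\alpha_r,\beta_1,\dots,\beta_s)^T>0:\ \sum_j\beta_j<1\Big\}.$$

For positive $\beta_j$, the last inequality is equivalent to the stability of $1-\sum_j\beta_jz^{-j}$.

Given parameters $\vartheta_n\in D$ with $\beta$-coordinates $\beta_{j,n}$, the *filter* computes

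$$\begin{aligned}
\phi_n&=(1,Y_{n-1},\dots,Y_{n-r},v_{n-1},\dots,v_{n-s})^T,\\
v_n&=\vartheta_n^T\phi_n,\qquad g_n=\phi_n+\sum_{j=1}^s\beta_{j,n}g_{n-j},\\
H_n&=\frac{g_n}{2v_n}\Big(\frac{Y_n}{v_n}-1\Big).
\end{aligned}\tag{3}$$

Its *memory* consists of the last $r$ values of $Y$ and the last $s$ values of $v$ and $g$.

For $\vartheta_n\equiv\theta$, the unique stationary solution of (3) is the *frozen filter* $v_n(\theta),g_n(\theta),H_n(\theta)$. We have $g_n(\theta)=\nabla v_n(\theta)$ and $v_n(\theta^*)=\sigma_n^2$. Moreover, $H_n(\theta)$ is the gradient of the quasi-log-likelihood $-\frac12(\log v_n(\theta)+Y_n/v_n(\theta))$.

The *on-line filter* takes $\vartheta_n=\theta_{n-1}$. Its outputs at step $n$ are denoted by $\hat v_n,\hat g_n,\hat H_n$. Fix a compact set $D_0\subset D$, a point $\xi_0\in D_0$, a threshold $\varepsilon>0$, and a memory $x_0$ with non-negative $Y$- and $v$-entries.

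**The algorithm.** Start from $\theta_0=\xi_0$ and memory $x_0$. At time $n\ge1$ compute

$$\theta_{n-}=\theta_{n-1}+\frac1n\hat H_n. \tag{4}$$

If $\theta_{n-}\in D_0$ and $|\theta_{n-}-\theta_{n-1}|\le\varepsilon$, set $\theta_n=\theta_{n-}$. Otherwise *reset*: set $\theta_n=\xi_0$ and replace the memory by $x_0$.

This is recursion (13) of [16] with the resetting rule given there. A reset acts on the estimator and its filter, not on the process that generates the data. The proof is unchanged if the stored observations are kept at a reset. We call time $0$ and the reset times *restarts*.

Put $h(\theta)=\mathrm EH_0(\theta)$, and let $\Phi_t(\xi)$ solve the associated ODE $\dot\theta=h(\theta)$ from $\xi$. The next assumption is Condition 7.1 of [16].

*Condition 3.1:* We have $\theta^*\in\operatorname{int}D_0$. For every $\xi\in D_0$, the solution $\Phi_t(\xi)$ exists in $D$ for all $t\ge0$ and tends to $\theta^*$. Moreover, $\Phi_t(\xi_0)\in\operatorname{int}D_0$ for all $t\ge0$.

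Conditions 2.1 and 3.1 are assumed from now on.

## IV. Basic estimates

Let $Q$ be any compact convex set with $D_0\subset Q\subset D$. A *run* is either the on-line filter or a frozen filter with $\theta\in Q$. Choose $b>0$ and $\bar\beta<1$ such that, on $Q$, all coordinates are at least $b$ and $\sum_j\beta_j\le\bar\beta$. Fix $\rho\in(0,1)$ with $\rho^{2s}>\bar\beta$, and set

$$S_n=1+\sum_{k\ge1}\rho^kY_{n-k}.$$

This process is stationary, lies in $L_q$, is $\mathcal F_{n-1}$-measurable, and satisfies $S_{n-k}\le\rho^{-k}S_n$.

For any parameter sequence in $Q$, solutions of $z_n=\sum_j\beta_{j,n}z_{n-j}$ contract by the factor $\bar\beta$ every $s$ steps. The filter is a cascade of two such systems. So an input or a memory entry affects $(v,g)$, $k$ steps later, with gain $O(\rho^{2k})$. In particular, every run satisfies

$$b\le v_n\le CS_n,\qquad |g_n|\le CS_n. \tag{5}$$

Let $v_n^{(k)},g_n^{(k)}$ be the outputs obtained with the same parameters from zero memory at time $n-k$. The actual memory at that time is $O(S_{n-k+1})$. Hence, if no restart lies strictly between $n-k$ and $n$,

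$$(v_n,g_n)=(v_n^{(k)},g_n^{(k)})+O(\rho^kS_n),\qquad v_n^{(k)}\le v_n. \tag{6}$$

Each coordinate of $(v_n^{(k)},g_n^{(k)})$ is a polynomial of degree at most $k$ in $\vartheta_{n-k+1},\dots,\vartheta_n$. Its coefficients are non-negative and depend only on the data. Thus, if a second parameter sequence satisfies $\tilde\vartheta_t\le B\vartheta_t$ on this window, with $B\ge1$, then

$$(\tilde v_n^{(k)},\tilde g_n^{(k)})\le B^k\,(v_n^{(k)},g_n^{(k)}). \tag{7}$$

*Lemma 4.1:* Every run satisfies $|g_n|\le Cv_n(1+\log S_n)$. Furthermore, there is $\kappa\in(0,1)$ such that, for all $\theta\in Q$,

$$\frac{|g_n(\theta)|}{v_n(\theta)}\Big(1+\frac{Y_n}{v_n(\theta)}\Big)\le CN_n,\qquad N_n:=(1+\eta_n)S_n^{1-\kappa}. \tag{8}$$

*Proof:* By (3), each coordinate of $\phi_t$ is at most $v_t/b$, and $\sum_j\beta_{j,t}v_{t-j}\le v_t$. By induction, the part of $g_n$ generated by the last $k$ inputs $\phi_t$ is at most $kv_n/b$ in each coordinate. The rest comes from the $g$-memory at time $n-k$, or at a later restart, and is $O(\rho^kS_n+1)$. For the first claim, take the least $k\ge1$ with $\rho^kS_n\le1$.

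Next choose $B\ge2$ with $\theta^*\le B\theta$ for all $\theta\in Q$. By (6) and (7),

$$\sigma_n^2=v_n(\theta^*)\le B^kv_n(\theta)+C\rho^kS_n .$$

Take the least $k\ge1$ with $B^k\ge S_n^{1/2}$. This gives $\sigma_n^2/v_n(\theta)\le CS_n^{1-2\kappa}$, where $2\kappa=\frac12\min\{1,\log_B(1/\rho)\}$. Now use $Y_n=\eta_n\sigma_n^2$ and $1+\log S_n\le CS_n^\kappa$. ∎

The next lemma replaces the on-line update by a frozen one with a delayed parameter.

*Lemma 4.2:* Let $n\ge L\ge1$, and suppose that no restart lies strictly between $n-L$ and $n$. Suppose also that $\rho^LS_n\le\delta\le1/L$ and that $|\theta_t-\theta_{n-L}|\le\delta$ for $n-L\le t<n$. Then

$$|\hat H_n-H_n(\theta_{n-L})|\le CL\delta N_n .$$

*Proof:* Write $v=v_n(\theta_{n-L})$ and $g=g_n(\theta_{n-L})$. Inequality (7) applies in both directions with $k=L$ and $B=1+\delta/b$, and $B^L-1\le CL\delta$. The error in (6) is $O(\delta)$. Since $v,\hat v_n\ge b$ and the first coordinate of $g$ is at least $1$, we get

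$$|\hat v_n-v|\le CL\delta\,\hat v_n,\qquad |\hat g_n-g|\le CL\delta\,|g|.$$

Thus $|1/\hat v_n-1/v|\le CL\delta/v$. Substitute in (3) and use (8). ∎

The frozen update forgets the past at a geometric rate.

*Lemma 4.3:* There is $\lambda\in(0,1)$ such that, for every $\ell\ge0$ and every $\mathcal F_{n-\ell}$-measurable $\theta$ with values in $Q$,

$$\big\|\mathrm E[H_n(\theta)\mid\mathcal F_{n-\ell}]-h(\theta)\big\|_q\le C\lambda^\ell .$$

*Proof:* For $\ell=0$ use (8). For $\ell\ge1$, replace the $\varepsilon_t$ with $t\le n-\ell$ by independent copies, and mark the resulting variables with a prime. The random function $H_n'(\cdot)$ is independent of $\mathcal F_{n-\ell}$ and has mean $h$. So it suffices to bound $\sup_Q|H_n-H_n'|$ in $L_q$.

The numbers $d_t=\max\{\mathrm E|Y_t-Y_t'|,\ \mathrm E|\sigma_t^2-\sigma_t'^2|\}$ are bounded. For $t>n-\ell$ the two expectations are equal, and (1) gives $d_t\le a^*\max_{1\le i\le r\vee s}d_{t-i}$. Therefore

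$$\Delta=\sum_{k\ge1}\rho^k|Y_{n-k}-Y_{n-k}'|$$

satisfies $\mathrm E\Delta\le C\mu^\ell$ for some $\mu<1$.

By linearity of the filter, $\sigma_n^2$, $v_n(\theta)$ and $g_n(\theta)$ differ from their primed versions by $O(\Delta)$. Put $\bar S=S_n+S_n'$ and $\gamma=\kappa/(q+2)$. From (8) and (5),

$$\sup_Q|H_n-H_n'|\le C(1+\eta_n)\min\{\bar S^{1-\kappa},\bar S^2\Delta\}\le C(1+\eta_n)\bar S^{1-q\gamma}\Delta^\gamma .$$

Here $\eta_n$ is independent of $(\bar S,\Delta)$. By Hölder's inequality, the $q$-th moment of the right side is at most $C(\mathrm E\bar S^q)^{1-q\gamma}(\mathrm E\Delta)^{q\gamma}$. Take $\lambda=\mu^\gamma$. ∎

## V. The associated ODE

*Lemma 5.1:* The function $h$ is $C^2$ on $D$ and $h(\theta^*)=0$. Its Jacobian at $\theta^*$ is $-R^*$, where

$$R^*=\tfrac12\,\mathrm E\big[g_0(\theta^*)g_0(\theta^*)^T/\sigma_0^4\big]$$

is positive definite.

*Proof:* The derivatives of $v_n(\theta)$ up to order three are outputs of longer cascades of the same stable system, so they are $O(S_n)$ on $Q$. A derivative of $H_n$ of order at most two is a linear combination of terms of the following form: $1$ or $Y_n/v_n$, times at most three ratios $\partial^av_n/v_n$, at most one of which has order $|a|\ge2$. By Lemma 4.1 it is bounded by $C(1+\eta_n)S_n^2(1+\log S_n)^3$, which is integrable because $q>2$. As $Q$ is arbitrary, we may differentiate twice under the expectation throughout $D$. The values at $\theta^*$ follow from $\mathrm E[Y_0\mid\mathcal F_{-1}]=v_0(\theta^*)$.

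If $R^*u=0$, then $u^Tg_n(\theta^*)=0$ almost surely for all $n$, and so $u^T\phi_n(\theta^*)=0$ by (3). For small $t$, the sequence $\sigma_n^2$ then solves the frozen recursion with parameter $\theta^*+tu$. Hence $h(\theta^*+tu)=0$, and Condition 3.1 forces $u=0$. ∎

Let $\alpha>0$ be the smallest eigenvalue of $R^*$. Then $-\alpha$ is the Lyapunov exponent of the ODE.

*Lemma 5.2:* There is a compact forward invariant set $K$ with $D_0\subset K\subset D$ such that

$$|\Phi_t(x)-\Phi_t(x')|\le Ce^{-\alpha t}|x-x'|\qquad(x,x'\in K,\ t\ge0).$$

*Proof:* By Lemma 5.1, there is an open ball $U\subset D_0$ centred at $\theta^*$ in which the distance to $\theta^*$ decays at least like $e^{-\alpha t/2}$. Every trajectory from $D_0$ enters $U$. By compactness, $\Phi_{t^\circ}(D_0)\subset U$ for some $t^\circ$. The set $K=\{\Phi_t(\xi):0\le t\le t^\circ,\ \xi\in D_0\}$ is then compact and forward invariant, and $|\Phi_t(x)-\theta^*|\le Ce^{-\alpha t/2}$ on $K$.

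By the mean value theorem, $z=\Phi_t(x)-\Phi_t(x')$ satisfies $\dot z=(-R^*+O(e^{-\alpha t/2}))z$. Since $R^*$ is symmetric,

$$\tfrac{d}{dt}|z|^2\le2(-\alpha+Ce^{-\alpha t/2})|z|^2 .$$

Integrate this inequality. ∎

From now on $Q$ is the convex hull of $K$.

## VI. Convergence

We use the Burkholder–Doob inequality [6] in the following form. If $q\ge2$ and $(d_k)$ are martingale differences, then

$$\Big\|\max_n\Big|\sum_{k\le n}d_k\Big|\Big\|_q\le C\Big(\sum_k\|d_k\|_q^2\Big)^{1/2}.$$

An adapted sequence $(\zeta_k)$ can be written as

$$\zeta_k=\sum_{\ell=0}^{L-1}\big(\mathrm E[\zeta_k|\mathcal F_{k-\ell}]-\mathrm E[\zeta_k|\mathcal F_{k-\ell-1}]\big)+\mathrm E[\zeta_k|\mathcal F_{k-L}].$$

For each $\ell$, the terms in parentheses are martingale differences in $k$. With $c_\ell=\max_{m<k\le2m}\|\mathrm E[\zeta_k|\mathcal F_{k-\ell}]\|_q$ and deterministic weights $|\omega_k|\le\omega$, it follows that

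$$\Big\|\max_{m<n\le2m}\Big|\sum_{k=m+1}^n\omega_k\zeta_k\Big|\Big\|_q\le C\omega\Big(\sqrt m\sum_{\ell<L}c_\ell+mc_L\Big). \tag{9}$$

Put $t_n=\sum_{k=1}^n1/k$. Divide time into the blocks $I_0=(0,2]$ and $I_j=(2^j,2^{j+1}]$, $j\ge1$.

*Lemma 6.1:* There are random variables $Z_j\ge0$ with $\|Z_j\|_q\le C2^{-j/2}$ such that:

(i) $\min\{1,|\hat H_n|/n\}\le Z_j$ for all $n\in I_j$;

(ii) if $(a,n]\subset I_j$ contains no reset, then $|\theta_n-\Phi_{t_n-t_a}(\theta_a)|\le Z_j$.

*Proof:* Both left sides are bounded by a constant, so we may assume that $j$ is large. Put $m=2^j$ and $L=j^2$, so that $L\le m$ and $\rho^L,\lambda^L\le m^{-2}$. For $k\in I_j$ define

$$\zeta_k=H_k(\theta_{k-L})-h(\theta_{k-L}),\qquad \delta_k=\frac Lm\sum_{i=1}^L(1+Y_{k-i}).$$

Let $M=\max_{1\le k\le2m}(1+\eta_k)S_k$, and set

$$T_1=\max_{n\in I_j}\Big|\sum_{k=m+1}^n\frac{\zeta_k}k\Big|,\qquad T_2=\frac{L^4M}m,\qquad T_3=\frac Lm\sum_{k\in I_j}\delta_kN_k .$$

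We take $Z_j=C\min\{1,T\}$, where $T=T_1+T_2+T_3$ and $C$ is large.

*The moment bound.* Lemma 4.3 and (9) give $\|T_1\|_q\le Cm^{-1/2}$. Since $\|M\|_q\le Cm^{1/q}$ and $q>2$, we have $\|T_2\|_q=o(m^{-1/2})$.

Let $p=q/(2-\kappa)$, so that $q/2<p<q$. For $i\ge1$, independence of $\eta_k$ from $\mathcal F_{k-1}$ and Hölder's inequality give

$$\|N_k(1+Y_{k-i})\|_p\le\|1+\eta_k\|_p\,\|S_k\|_q^{1-\kappa}\,\|1+Y_{k-i}\|_q\le C.$$

Hence $\|T_3\|_p\le CL^3/m$, and

$$\mathrm E\min\{1,T_3\}^q\le\mathrm ET_3^p\le C(L^3/m)^p\le Cm^{-q/2}.$$

*The pathwise bounds.* We may assume $T\le1$. Then $S_k\le M\le m$ for $1\le k\le2m$, and Lemma 4.1 gives

$$|\hat H_k|\le CL(1+Y_k)\le CLM. \tag{10}$$

This proves (i).

For (ii), put $e_k=\hat H_k-h(\theta_{k-1})$, and first let $a+L\le k\le n$. By (10), the estimates $\theta_{k-L},\dots,\theta_{k-1}$ lie within $C\delta_k$ of each other. Also $\rho^LS_k\le1/m\le\delta_k$ and $L\delta_k\le CT_2/L\le C/L$. So for large $j$, Lemma 4.2 applies with $\delta=C\delta_k$. As $h$ is Lipschitz on $Q$, it yields

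$$|e_k-\zeta_k|\le CL\delta_kN_k.$$

For the fewer than $L$ remaining indices $k\in(a,n]$, (8) and (10) give $|e_k-\zeta_k|\le CLM$. Therefore

$$\sum_{k=a+1}^n\frac{|e_k-\zeta_k|}k\le C(T_2+T_3). \tag{11}$$

In particular, all partial sums of $e_k/k$ over $(a,n]$ are $O(T)$.

The points $\bar\theta_k=\Phi_{t_k-t_a}(\theta_a)\in Q$ satisfy $\bar\theta_k=\bar\theta_{k-1}+h(\bar\theta_{k-1})/k+O(k^{-2})$. Subtract this from (4), sum, and use $1/m\le T$. For $a<n'\le n$ we obtain

$$|\theta_{n'}-\bar\theta_{n'}|\le CT+\frac Cm\sum_{k=a}^{n'-1}|\theta_k-\bar\theta_k| .$$

There are at most $m$ terms, so the discrete Gronwall inequality gives (ii). ∎

We can now prove the main result.

**Theorem 6.1:** Let $D_0\subset D$ be compact, let Condition 3.1 hold, and let $\varepsilon>0$ be arbitrary. Assume that $\mathrm E|y_0|^{2q}<\infty$ for some real $q>2$; this holds in particular under (2). Then, with probability $1$, algorithm (4) is reset only finitely often and $\theta_n\to\theta^*$. Moreover,

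$$\mathrm E^{1/q}|\theta_n-\theta^*|^q=\begin{cases}O\big(n^{-(\alpha\wedge\frac12)}\big),&\alpha\ne\frac12,\\[2pt] O\big(n^{-1/2}\log n\big),&\alpha=\frac12.\end{cases}$$

*Proof:* Define the non-decreasing sequence

$$V_n=\sum_{j\ge0:\ 2^j\le n}2^{j\alpha}Z_j .$$

We show that, on every sample path,

$$|\theta_n-\theta^*|\le Cn^{-\alpha}(1+V_n). \tag{12}$$

*Step 1: the error since the last restart.* Let $a\le n$ be the last restart, so that $\theta_a=\xi_0$. Cut $(a,n]$ at the block boundaries, $a=a_0<\dots<a_l=n$. Then

$$\theta_n-\Phi_{t_n-t_a}(\xi_0)=\sum_{i=1}^l\Big[\Phi_{t_n-t_{a_i}}(\theta_{a_i})-\Phi_{t_n-t_{a_i}}\big(\Phi_{t_{a_i}-t_{a_{i-1}}}(\theta_{a_{i-1}})\big)\Big].$$

Note that $e^{-(t_n-t_k)}\le(k+1)/n$ for $k\le n$. By Lemmas 5.2 and 6.1(ii), the term belonging to the block $I_j$ is at most $C(2^j/n)^\alpha Z_j$. Hence

$$|\theta_n-\Phi_{t_n-t_a}(\xi_0)|\le Cn^{-\alpha}V_n. \tag{13}$$

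*Step 2: the time of a reset.* The closure of the trajectory from $\xi_0$ is a compact subset of $\operatorname{int}D_0$. Choose $0<c<\min\{1,\varepsilon\}$ such that its closed $2c$-neighbourhood lies in $D_0$.

Suppose that a reset occurs at $\tau\in I_j$. Then either $|\hat H_\tau|/\tau>c$, or $\theta_{\tau-1}$ is at distance more than $c$ from this trajectory. In the first case $Z_j\ge c$ by Lemma 6.1(i), so $V_\tau\ge c(\tau/2)^\alpha$. In the second case $\tau\ge2$, and (13) gives $c\le C(\tau-1)^{-\alpha}V_{\tau-1}$. In both cases

$$\tau^\alpha\le CV_\tau. \tag{14}$$

*Step 3: conclusion.* For the last restart $a\le n$, Lemma 5.2 and (14) give

$$|\Phi_{t_n-t_a}(\xi_0)-\theta^*|\le C\Big(\frac{a+1}n\Big)^\alpha\le Cn^{-\alpha}(1+V_n).$$

Together with (13), this proves (12).

By Minkowski's inequality, $\|V_n\|_q\le C\sum_{2^j\le n}2^{j(\alpha-1/2)}$. This is $O(1)$ if $\alpha<1/2$, $O(\log n)$ if $\alpha=1/2$, and $O(n^{\alpha-1/2})$ if $\alpha>1/2$. The stated rates follow.

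Finally, let $0<\nu<\alpha\wedge\frac12$. Since $\sum_j\mathrm E(2^{j\nu}Z_j)^q<\infty$, almost surely $Z_j=O(2^{-j\nu})$, and so $V_n=O(n^{\alpha-\nu})$. Then (12) gives $\theta_n\to\theta^*$, and (14) bounds the reset times. ∎

*Remark 6.1:* By Lemma 2.1, Theorem 6.1 contains Theorem 8.2 of [16], except for the rate claimed there at $\alpha=1/2$. The stochastic Newton variant mentioned in a remark of [16] is not treated here.

## VII. The critical exponent

For the Robbins–Monro procedure it is classical that a logarithmic factor appears at $\alpha=1/2$, see [18]. We now show that the exception in Remark 6.1 cannot be removed. This section is not used in the proof of Theorem 6.1, and we do not claim that the power of the logarithm there is optimal.

*Proposition 7.1:* Under the assumptions of Theorem 6.1, if $\alpha=1/2$, then $\sqrt n\,\|\theta_n-\theta^*\|_q$ is unbounded.

*Proof:* Suppose that it is bounded. Take a unit vector $u$ with $R^*u=u/2$, and put $w_n=\sqrt n\,u^T(\theta_n-\theta^*)$. We use the notation of Lemma 6.1 and let $j\to\infty$.

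We have $u^Th(\theta)=-\frac12u^T(\theta-\theta^*)+O(|\theta-\theta^*|^2)$ and $\sqrt{k/(k-1)}\,(1-\frac1{2k})=1+O(k^{-2})$. So at a step without reset,

$$w_k=w_{k-1}+k^{-1/2}u^Te_k+r_k,$$

where $|r_k|\le Ck^{-2}|w_{k-1}|+Ck^{-1/2}|\theta_{k-1}-\theta^*|^2$. This bound has mean $O(k^{-3/2})$.

With probability tending to $1$, the block $I_j$ contains no reset and $T\le1$. Also $\sqrt m(T_2+T_3)\to0$ in probability. By (11), we may therefore replace $e_k$ by $\zeta_k$ in the sum over $I_j$, at a cost of $o_P(1)$.

Next apply (9) to $\zeta_k-H_k(\theta^*)$ with weights $k^{-1/2}$. By Lemma 4.3, $c_\ell\le\min\{c_0,C\lambda^\ell\}$ for $\ell\le L$. Moreover $c_0\to0$, because $\theta_n\to\theta^*$ and $H_k(\cdot)$ is stationary, continuous, and dominated in $L_q$ by (8). Thus

$$w_{2m}=w_m+W_m+o_P(1),\qquad W_m=\sum_{k\in I_j}k^{-1/2}u^TH_k(\theta^*).$$

The terms $u^TH_k(\theta^*)=(\eta_k-1)\,u^Tg_k(\theta^*)/(2\sigma_k^2)$ are martingale differences with variance $\frac14\operatorname{Var}\eta_0$. This variance is positive: otherwise $g_0(\theta^*)$ would be deterministic and $R^*$ would have rank one, contrary to Lemma 5.1.

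The variables $w_m,w_{2m},W_m$ are bounded in $L_q$ with $q>2$, so the $o_P(1)$ term tends to $0$ in $L_2$. Since $W_m$ is orthogonal to $w_m$,

$$\mathrm Ew_{2m}^2=\mathrm Ew_m^2+\tfrac14\operatorname{Var}(\eta_0)\log2+o(1).$$

Hence $\mathrm Ew_{2^j}^2\to\infty$, a contradiction. ∎

*Remark 7.1:* The value $\alpha=1/2$ does occur under the assumptions of [16]. For the Gaussian model with $r=1$ and $s=0$, as $\alpha_1^*\to0$,

$$R^*\to\frac12\begin{pmatrix}(\alpha_0^*)^{-2}&(\alpha_0^*)^{-1}\\(\alpha_0^*)^{-1}&3\end{pmatrix}.$$

The smallest eigenvalue of the limit is $(7-\sqrt{17})/4>1/2$ at $\alpha_0^*=1/2$, and $(2-\sqrt2)/2<1/2$ at $\alpha_0^*=1$. For small $\alpha_1^*>0$, assumption (2) holds, and by continuity some $\alpha_0^*\in(1/2,1)$ gives $\alpha=1/2$. Condition 3.1 then holds when $D_0$ is a small ball around $\theta^*$ and $\xi_0$ lies in its interior.
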